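# Deconvolution on Spaces of Positive Definite Matrices from Two Measurements with Unknown Anisotropic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random positive definite matrix $X$ is measured twice, as $\varepsilon_1^{1/2}X\varepsilon_1^{1/2}$ and $\varepsilon_2^{1/2}X\varepsilon_2^{1/2}$. The matrices $X,\varepsilon_1,\varepsilon_2$ are independent, and nothing is assumed about the positive definite errors except that their moments are finite. We prove a noncommutative version of Kotlarski's lemma. Among light-tailed densities that are positive and continuous inside their supports, the two measurements determine the density of $X$ up to a congruence, provided that it satisfies a geometric condition. The condition holds for every such density on a bounded convex set with $C^2$ boundary, and for every Wishart mixture with compactly supported mixing distribution. If, in addition, $X$ has no symmetry and one error has a density, then all three distributions are determined up to a single scalar. For bounded errors, we obtain uniform consistency over compact classes of Lipschitz densities with rounded convex supports, and a polynomial rate for finite Wishart mixtures.

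**Key words:** Anisotropic error; boundary control method; deconvolution; diffusion tensor imaging; flag manifold; Kotlarski's lemma; Laplace-Beltrami operator; Wishart distribution.

## 1 Introduction

Diffusion tensor imaging (DTI) assigns to each voxel of a scan a $3\times3$ positive definite matrix describing the local motion of water. The distribution of these matrices over a population carries information about the structure of tissue. The recorded matrices are noisy, so recovering that distribution is a deconvolution problem on $\mathcal P_m$, the space of $m\times m$ positive definite matrices.

Kim and Richards [13] modeled a measurement of $X$ as $Y=VXV'$, with a random nonsingular matrix $V$, and specialized to $Y=\varepsilon^{1/2}X\varepsilon^{1/2}$. Their Helgason-Fourier estimator requires the error distribution to be known and isotropic, and they point out that isotropy is doubtful in white matter. Haff, *et al.* [6] studied minimax rates for known Wishart errors.

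In this paper we remove both requirements when each matrix is measured twice, as in a scan-rescan study. The two errors may be anisotropic, biased, and differently distributed. They may be discrete or arbitrarily smooth, and need only have finite moments. The density of $X$ is assumed to have an exponential moment and to be positive and continuous inside its unknown support. It must also be *anchored*, a condition satisfied by all such densities on smooth bounded convex sets and by Wishart mixtures with compactly supported mixing distributions.

Under these assumptions, the distribution of $(Y_1,Y_2)$ determines that of $X$ up to a congruence $X\mapsto gXg'$ (Theorem 1). If $X$ has no symmetry and one error has a density, the congruence must be a scalar, and the error distributions are determined up to the same scalar (Theorem 2). The latter result has no Euclidean counterpart. In the additive model, any constant can be moved from the signal to the errors, so the errors must be assumed centered. On $\mathcal P_m$, noncommutativity reveals a systematic anisotropic bias.

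On the real line, identification from two measurements is due to Kotlarski [14], and it extends to abelian groups (Prakasa Rao [17]). Estimators and weaker hypotheses were developed by Li and Vuong [15], Gassiat, *et al.* [5], and Capitao-Miniconi, *et al.* [3]. These arguments rest on the factorization of scalar characteristic functions. Hu and Schennach [7] allow nonadditive errors, using three measurements and a centering condition. Deconvolution on the sphere [12] and on the hyperbolic plane [8] has been studied with known errors. Jeon, *et al.* [9] treat errors, including unknown ones, for data lying in a Lie group itself. We know of no published two-measurement theorem for arbitrary anisotropic errors on $\mathcal P_m$.

The difficulty is that each Fourier coefficient of an anisotropic error is an unknown matrix, and these matrices cannot be cancelled. We show instead that two explanations of the same data yield a unitary operator that commutes with wave propagation. Waves recover distance functions from such an operator. This idea comes from Belishev's boundary control method [1, 11], which in general recovers a manifold only modulo its symmetries. We use it to locate a single point, and finish with a rigidity theorem on the flag manifold that also covers symmetric densities. The link between algebras of functions and equidistant fibers used there is in the spirit of Mendes and Radeschi [16].

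Section 2 collects notation and the analytic tools. Section 3 formulates the model and states the results, ending with the Wishart case. The proofs are in section 4.

## 2 Preliminaries

Let $m\ge2$, $d=m(m+1)/2$, $G=\mathrm{GL}(m,\mathbb R)$ and $K=\mathrm O(m)$. Let $M\subset K$ be the group of diagonal sign matrices. We write $g\cdot x=gxg'$, and $|x|$ for the determinant. Densities on $\mathcal P_m$ are taken relative to the invariant measure
$$d_*x=|x|^{-(m+1)/2}\prod_{i\le j}dx_{ij}.$$
Distances, the open balls $B(x,t)$, and the word "bounded" refer to the invariant metric $\operatorname{tr}[(x^{-1}dx)^2]$. Convexity is meant in the linear sense. For $E\subset\mathcal P_m$, let $E^t=\{x:\operatorname{dist}(x,E)<t\}$.

Put $\partial=(\frac12(1+\delta_{ij})\partial/\partial x_{ij})$. The operators $D_j=\operatorname{tr}[(x\partial)^j]$, $j\geq 1$, are $G$-invariant, and $\Delta=D_2$ is the Laplace-Beltrami operator (Terras [19], section 4.1). We identify functions with multiplication operators. Then
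$$[\Delta,h]u=2\operatorname{tr}(x\,\partial h\,x\,\partial u)+(\Delta h)u,\qquad [[\Delta,h_1],h_2]=2\operatorname{tr}(x\,\partial h_1\,x\,\partial h_2),\tag{1}$$
and the $j$-fold commutator of $D_j$ with $h$ is
$$[\cdots[D_j,h],\dots,h]=j!\,\operatorname{tr}[(x\,\partial h)^j].\tag{2}$$

Let $\mathcal R$ be the space of real polynomials in the entries of $x$. For a partition $\lambda=(\lambda_1,\dots,\lambda_m)$, the power function is $p_\lambda(x)=\prod_j|x_j|^{\lambda_j-\lambda_{j+1}}$, where $|x_j|$ is the $j$th leading principal minor and $\lambda_{m+1}=0$. Its $G$-translates span a finite-dimensional space $\mathcal R_\lambda$ of homogeneous polynomials, and
$$\mathcal R=\bigoplus_\lambda\mathcal R_\lambda$$
(Faraut and Korányi [4], chapter XI). A *block map* is a linear bijection of $\mathcal R$ that preserves every $\mathcal R_\lambda$.

We use three standard facts.

**(F1)** The following operators commute with $G$ and have each $p_\lambda$ as an eigenfunction: the $D_j$, the dilations $u\mapsto u(c\,\cdot)$, and the averaging operators
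$$u\mapsto\int u(x^{1/2}zx^{1/2})\,\kappa(dz),$$
where $\kappa$ is a $K$-invariant signed measure with finite moments. The last eigenvalue is $\int p_\lambda\,d\kappa$; see [19]. These operators are therefore scalar on each $\mathcal R_\lambda$, and they commute with every block map.

**(F2)** A finite signed measure $\nu$ has an *exponential moment* if $\int e^{c\operatorname{tr}x}\,d|\nu|<\infty$ for some $c>0$. Two such measures with the same moments are equal. If such a $\nu$ is nonnegative, then $\mathcal R$ is dense in $L^2(\nu)$.

**(F3)** Let $\mathcal S_t$ be the set of operators $\int\varphi(s)\cos(s\sqrt{-\Delta})\,ds$ with real $\varphi\in C_c^\infty(-t,t)$. Each $S\in\mathcal S_t$ has a smooth, symmetric, $G$-invariant kernel supported where $\operatorname{dist}(x,y)<t$, so it is an averaging operator as in (F1). If $v$ is locally integrable, $O$ is open, and $Sv=0$ on $O$ for all $S\in\mathcal S_t$, then $v=0$ almost everywhere on $O^t$.

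The last assertion is the Holmgren-John theorem: a solution of the wave equation that vanishes on $(-t,t)\times O$ vanishes wherever $|s|+\operatorname{dist}(x,O)<t$. See [11], chapters 2 and 3. Distributional solutions reduce to smooth ones by mollifying in $s$.

Finally, let $\mathcal B=K/M$ be the flag manifold, with its invariant probability measure. Let $R_{ij}(s)$ be the rotation by angle $s$ in the $(i,j)$ coordinate plane, and put $\xi_{ij}h(k)=\frac{d}{ds}h(kR_{ij}(s))|_{s=0}$. Conjugation by $M$ sends $R_{ij}(s)$ to $R_{ij}(\pm s)$, so $\xi_{ij}^2$ acts on functions on $\mathcal B$. The Laplacian $\Delta_{\mathcal B}=\sum_{i<j}\xi_{ij}^2$ has finite-dimensional eigenspaces, which are preserved by every $\xi_{ij}^2$. Their sum $\mathcal R_{\mathcal B}$ consists of the right $M$-invariant polynomial functions on $K$.

Call $a=\operatorname{diag}(a_1,\dots,a_m)$ *regular* if $a_1>\dots>a_m>0$. For a function $u$ on $\mathcal P_m$, put $u_a(k)=u(kak')$. For regular $a$, the map $u\mapsto u_a$ sends $\mathcal R$ onto $\mathcal R_{\mathcal B}$, because the projections onto the columns of $k$ are polynomials in $kak'$. In these polar coordinates,
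$$\Delta=\Delta_{\rm rad}+\sum_{i<j}\frac{a_ia_j}{2(a_i-a_j)^2}\,\xi_{ij}^2,\tag{3}$$
where $\Delta_{\rm rad}$ acts only on $a$.

## 3 Deconvolution on $\mathcal P_m$ from two measurements

Let $Y_1,Y_2\in\mathcal P_m$ be conditionally independent given $X$. We call $Y_j$ an *admissible measurement* if its conditional moments are finite and
$$T_ju(x)=\mathbb E[u(Y_j)\mid X=x]$$
defines a block map.

The principal example is
$$Y_j=\varepsilon_j^{1/2}X\varepsilon_j^{1/2},\qquad j=1,2,\tag{4}$$
where $X,\varepsilon_1,\varepsilon_2\in\mathcal P_m$ are independent and the errors have finite moments of all orders. *These measurements are always admissible.* Indeed, for the inner product $(u(\partial)w)(0)$ on $\mathcal R$, the adjoint of $u\mapsto u(g\cdot{})$ is $u\mapsto u(g'\cdot{})$. This operator is therefore positive definite when $g$ is, and so is its expectation.

There are two further examples. The general model $Y_j=V_jXV_j'$, with independent $V_j\in G$ having finite moments, is admissible whenever $T_j$ is nonsingular on each $\mathcal R_\lambda$. This is the matrix analog of a nonvanishing characteristic function. By (F1), the model $Y_j=X^{1/2}\varepsilon_jX^{1/2}$ is admissible for isotropic errors with finite moments; this is the ordering that leads to the convolution formula used in [6, 13]. Compositions of admissible measurements are admissible.

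Let $\mathcal F$ be the class of probability densities $f$ such that:

- $f$ has an exponential moment;
- $\Omega=\{f>0\}$ is the interior of its closure;
- $f$ is continuous on $\Omega$.

The set $\Omega$ is unknown, and $f$ may jump at its boundary. The *depth* of a point is $r(x)=\operatorname{dist}(x,\mathcal P_m\setminus\Omega)\in[0,\infty]$.

A point $o\in\Omega$ is a *landmark* if it can be recognized from the behavior of $r$ and $f$ along its ray. Precisely, a sequence $x_n\in\Omega$ must converge to $o$ whenever, for every rational $c>0$,
$$r(cx_n)\to r(co),\qquad\text{and}\qquad\frac{f(cx_n)}{f(x_n)}\to\frac{f(co)}{f(o)}\ \text{ if }co\in\Omega.$$
We call $f\in\mathcal F$ *anchored* if it has at least one landmark, or if $\Omega=\mathcal P_m$ and
$$f(x)=c_0|x|^\alpha\bigl(1-\operatorname{tr}\theta x+o(\operatorname{tr}x)\bigr)\quad\text{as }x\to0\tag{5}$$
for some $c_0>0$, $\alpha\in\mathbb R$ and $\theta\in\mathcal P_m$. Neither the landmark nor the constants in (5) need be known.

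**Proposition 1.** *A density $f\in\mathcal F$ is anchored in each of the following cases.*

*(a) $\Omega$ is bounded, convex, and a union of Euclidean balls of one fixed radius. This includes all bounded convex open sets with $C^2$ boundary.*

*(b) $\Omega$ is bounded and has a unique deepest point. This includes the sets $\{x:c_1I<x<c_2I\}$, $0<c_1<c_2$.*

*(c) $f$ is a mixture of Wishart densities $W_m(N,\Sigma)$, with $N>m-1$ fixed and $\Sigma$ ranging over a compact subset of $\mathcal P_m$.*

We call $f$ *asymmetric* if $f(g\cdot{})=f$ only for $g=\pm I$.

**Theorem 1.** *Let $X$ and $\tilde X$ have densities $f,\tilde f\in\mathcal F$, with $f$ anchored. Let $(Y_1,Y_2)$ and $(\tilde Y_1,\tilde Y_2)$ be pairs of conditionally independent admissible measurements of $X$ and $\tilde X$. If $(Y_1,Y_2)\overset{\mathcal L}=(\tilde Y_1,\tilde Y_2)$, then there exists $g\in G$ such that*
$$\tilde X\overset{\mathcal L}=gXg'.$$
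*If $f$ is also asymmetric, then $(\tilde X,\tilde Y_1,\tilde Y_2)\overset{\mathcal L}=(gXg',Y_1,Y_2)$.*

For general admissible measurements the congruence is unavoidable, since $V_j$ may be replaced by $V_jg^{-1}$. One measurement is not enough, since $Y_1$ is an error-free measurement of itself. Nonsingularity of $T_j$ cannot simply be omitted: if the $V_j$ are uniform on $K$, then $f$ and its $K$-average give the same data.

In the model (4), the ambiguity is smaller.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that both pairs of measurements follow (4), that $f$ is asymmetric, and that $\varepsilon_1$ has a density. Then there is a scalar $c>0$ such that*
$$\tilde X\overset{\mathcal L}=cX,\qquad\tilde\varepsilon_1\overset{\mathcal L}=\varepsilon_1/c,\qquad\tilde\varepsilon_2\overset{\mathcal L}=\varepsilon_2/c.$$

We turn to estimation from $n$ independent copies of the pair (4). The loss is the pseudometric
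$$\ell(\tilde f,f)=\inf_{g\in G}\|\tilde f(g\cdot{})-f\|_{L^2(d_*x)}.$$
Fix $b>1$ and let $\mathcal P_{m,b}=\{x:b^{-1}I\le x\le bI\}$. Let $\mathcal F_b$ consist of the densities for which:

- $\Omega\subset\mathcal P_{m,b}$ is convex and is a union of open Euclidean balls of radius $1/b$;
- on $\Omega$, the function $f$ is $b$-Lipschitz with values in $[1/b,b]$.

Choose a density $f^n\in\mathcal F_b$ and two error distributions on $\mathcal P_{m,b}$ to minimize the Wasserstein distance between the resulting distribution of $(Y_1,Y_2)$ and the empirical distribution.

**Corollary 1.** *As $n\to\infty$, $\mathbb E\,\ell(f^n,f)^2\to0$, uniformly over $f\in\mathcal F_b$ and over all pairs of error distributions on $\mathcal P_{m,b}$.*

Finite Wishart mixtures are a familiar model for distributions of diffusion tensors (Jian, *et al.* [10]). For them the rate is polynomial, however smooth the unknown errors are.

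**Theorem 3.** *Fix $N>m-1$, an integer $q\ge1$, and $b>1$. There are constants $C,\gamma>0$ and an estimator $f^n$, based on a fixed finite set of sample moments, such that*
$$\mathbb E\,\ell(f^n,f)^2\le Cn^{-\gamma}$$
*for every mixture $f$ of $q$ densities $W_m(N,\Sigma_i)$ with $\Sigma_i\in\mathcal P_{m,b}$, and every pair of error distributions on $\mathcal P_{m,b}$.*

Our proof does not give the value of $\gamma$ or the number of moments, and we obtain no rate in Corollary 1. We do not know whether Theorem 1 holds for densities that are not anchored.

## 4 Proofs

Write $\langle u,w\rangle_f=\int uwf\,d_*x$, and let $L^2(E,f)$ be the subspace of $L^2(f)$ consisting of functions that vanish off $E$. Objects attached to $\tilde f$ carry a tilde. The main work is the following rigidity statement.

**Proposition 2.** *Let $f,\tilde f\in\mathcal F$, with $f$ anchored. Let $U$ be a block map such that $U1=1$ and $\langle Uu,Uw\rangle_{\tilde f}=\langle u,w\rangle_f$ on $\mathcal R$. Then $\tilde f(g\cdot x)=f(x)$ for some $g\in G$. If $f$ is asymmetric, then also $(Uu)(g\cdot x)=u(x)$ for all $u\in\mathcal R$.*

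We prove it in sections 4.1–4.4, and deduce the results of section 3 afterwards.

### 4.1 Functions respected by $U$

By (F2), $U$ extends to a unitary operator from $L^2(f)$ onto $L^2(\tilde f)$. For Borel functions $h$ on $\Omega$ and $\tilde h$ on $\tilde\Omega$, write $h\sim\tilde h$ if
$$U(\chi(h)u)=\chi(\tilde h)\,Uu$$
for all $u\in L^2(f)$ and all bounded Borel $\chi$. For sets, $E\sim\tilde E$ means $1_E\sim1_{\tilde E}$, or equivalently $UL^2(E,f)=L^2(\tilde E,\tilde f)$.

This relation is preserved by complements and countable unions. It is therefore preserved when one Borel function is applied to countably many related pairs. Related sets have equal probability, because $U1=1$.

**Lemma 1.** *For every $c>0$, we have $r(c\,\cdot)\sim\tilde r(c\,\cdot)$ and $f(c\,\cdot)/f\sim\tilde f(c\,\cdot)/\tilde f$.*

*Proof.* For $S\in\mathcal S_t$ and $u,w\in L^2(f)$, we claim that
$$S(fu)=fw\quad\Longleftrightarrow\quad S(\tilde f\,Uu)=\tilde f\,Uw.\tag{6}$$
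All four densities have exponential moments. Let $s_\lambda$ be the eigenvalue of $S$ on $\mathcal R_\lambda$. By (F2) and the symmetry of $S$, the left side says that $s_\lambda\langle u,p\rangle_f=\langle w,p\rangle_f$ for all $\lambda$ and all $p\in\mathcal R_\lambda$. Since $U$ is unitary and preserves $\mathcal R_\lambda$, this is equivalent to the right side.

Let $\mathcal H_t$ be the set of $u\in L^2(f)$ such that $S(fu)\in fL^2(f)$ for every $S\in\mathcal S_t$. By (6), $U\mathcal H_t=\tilde{\mathcal H}_t$.

If $u$ is continuous with compact support in $\{r>t\}$, then $S(fu)$ is bounded with compact support in $\Omega$, so $u\in\mathcal H_t$. Conversely, if $u\in\mathcal H_t$, then every $S(fu)$ vanishes on $O=\mathcal P_m\setminus\overline\Omega$. The closure of $O$ is $\mathcal P_m\setminus\Omega$, so (F3) gives $u=0$ on $\{r<t\}$. Thus $\bigcup_{s>t}\mathcal H_s$ is a dense subspace of $L^2(\{r>t\},f)$. The same holds for $\tilde f$, and hence $r\sim\tilde r$.

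Now let $F(x)=\chi(r(cx))f(cx)$, with $\chi\ge0$ bounded, and define $\tilde F$ similarly. Since $r\sim\tilde r$ and $U$ commutes with dilations,
$$\langle Uu,Uw\rangle_{\tilde F}=\langle u,w\rangle_F,\qquad u,w\in\mathcal R.$$
By (F2), $U$ therefore also extends to a unitary operator from $L^2(f+F)$ onto $L^2(\tilde f+\tilde F)$. This operator intertwines multiplication by $v=f/(f+F)$ with multiplication by $\tilde v=\tilde f/(\tilde f+\tilde F)$. By the spectral theorem it intertwines $v\phi(v)$ with $\tilde v\phi(\tilde v)$ for bounded Borel $\phi$. In other words,
$$\langle\phi(v)u,w\rangle_f=\langle\phi(\tilde v)Uu,Uw\rangle_{\tilde f},\qquad u,w\in\mathcal R.$$
Hence $F/f\sim\tilde F/\tilde f$.

Taking $\chi=1$ gives the second assertion. Next take $\chi=\psi$, where $\psi(t)=t/(1+t)$ and $\psi(\infty)=1$. The two resulting ratios determine $r(cx)$, which is zero when $f(cx)=0$. This gives the first assertion. ∎

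### 4.2 Locating a center

We may replace $f$ and $\tilde f$ by separate congruent copies, changing $U$ accordingly. This preserves the hypotheses of Proposition 2.

**Lemma 2.** *After such a replacement, $I\in\Omega\cap\tilde\Omega$, and $U$ commutes on $\mathcal R$ with multiplication by $\operatorname{tr}x$.*

*Proof when $f$ has a landmark $o$.* For rational $c>0$, the functions $\psi(r(cx))$ and $\psi(r(cx))\,\psi(f(cx)/f(x))$ are continuous on $\Omega$. List them as $h_1,h_2,\dots$, and define the decreasing open sets
$$E_n=\Bigl\{\sum_j2^{-j}|h_j-h_j(o)|<\tfrac1n\Bigr\},\qquad\tilde E_n=\Bigl\{\sum_j2^{-j}|\tilde h_j-h_j(o)|<\tfrac1n\Bigr\}.$$
By Lemma 1, $E_n\sim\tilde E_n$. The sets $E_n$ contain $o$ and shrink to it.

Fix $0<t<r(o)/2$. For large $n$, the set $E_n$ is bounded and lies in $\{r>2t\}$. The open set $\tilde E_n\cap\{\tilde r<2t\}$ is then null, hence empty. We claim that
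$$E_n^t\sim\tilde E_n^t.\tag{7}$$
The functions $S(fu)/f$, with $u\in L^2(E_n,f)$ and $S\in\mathcal S_t$, lie in $L^2(E_n^t,f)$. By (6), $U$ maps them onto the corresponding functions for $\tilde f$, which lie in $L^2(\tilde E_n^t,\tilde f)$.

Suppose that $v\in L^2(\tilde E_n^t,\tilde f)$ is orthogonal to all of the latter. It is locally integrable on $\mathcal P_m$, since $\tilde E_n^t\subset\{\tilde r\ge t\}$. Testing with compactly supported functions gives $Sv=0$ on $\tilde E_n$ for all $S\in\mathcal S_t$, so $v=0$ by (F3). The same argument applies to $f$. Both families therefore have dense span, which proves (7).

Let $\Gamma$ be the intersection of the closures of the $\tilde E_n$. Then $\Gamma\subset\tilde\Omega$. Since closed balls are compact, $\operatorname{dist}(x,\tilde E_n)$ increases to $\operatorname{dist}(x,\Gamma)$. Intersecting (7) over $n$, we find that $B(o,t)$ is related to a set lying between $\Gamma^t$ and $\{\operatorname{dist}(\cdot,\Gamma)\le t\}$. In particular, $\Gamma$ is nonempty.

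If $y\in\Gamma$ and $u\in\mathcal R$ vanishes at $o$, then
$$\int_{B(y,t)}(Uu)^2\tilde f\,d_*x\le\int_{B(o,t)}u^2f\,d_*x=O(t^{d+2}),$$
so $Uu(y)=0$. Thus $Uu(y)=u(o)$ for every polynomial $u$. As $U$ is onto, $\Gamma$ is a single point $\tilde o$. We normalize so that $o=\tilde o=I$, and obtain
$$B(I,t)\sim B(I,t)\quad\text{for all small }t.\tag{8}$$

An analytic function vanishes to order at least $j$ at $I$ exactly when its squared norm on $B(I,t)$ is $O(t^{d+2j})$. By (8), $U$ preserves the order of vanishing of polynomials. It therefore extends continuously to formal power series at $I$, where it still commutes with every $D_j$.

Let $\rho(x)=\operatorname{dist}(I,x)^2=\operatorname{tr}[(\log x)^2]$. By (8), $1_{B(I,t)}\rho\sim1_{B(I,t)}\rho$ for small $t$. Hence, for polynomials $p$ and $u$,
$$\int_{B(I,t)}(Up-\rho\,Uu)^2\tilde f\,d_*x=\int_{B(I,t)}(p-\rho u)^2f\,d_*x.$$
Taking for $p$ the Taylor polynomials of $\rho u$, we see that the extension commutes with $\rho$.

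Since $x\,\partial\rho=2\log x$, formula (2) shows that it commutes with $\operatorname{tr}[(\log x)^j]$ for every $j\geq1$. It therefore commutes with the formally convergent sum
$$m+\sum_{j\ge1}\operatorname{tr}[(\log x)^j]/j!=\operatorname{tr}x.$$

*Proof under (5).* Here $r\equiv\infty$, so $\tilde\Omega=\mathcal P_m$ by Lemma 1. Moreover,
$$\operatorname{tr}\theta x=\lim_{n\to\infty}n\Bigl(2^{m\alpha}\frac{f(x/n)}{f(2x/n)}-1\Bigr).$$
By Lemma 1, $\operatorname{tr}\theta x\sim\tilde h$ for some $\tilde h$ that is positive and finite almost everywhere. Truncation gives $U(u\operatorname{tr}\theta x)=\tilde h\,Uu$ for $u\in\mathcal R$. Taking $u=1$ shows that $\tilde h=\operatorname{tr}\tilde\theta x$, with $\tilde\theta$ positive semidefinite.

By (1),
$$[[\Delta,\operatorname{tr}\theta x],\operatorname{tr}[(\theta x)^j]]=2j\operatorname{tr}[(\theta x)^{j+1}].\tag{9}$$
So $U$ intertwines $\operatorname{tr}[(\theta x)^j]$ with $\operatorname{tr}[(\tilde\theta x)^j]$ for all $j$. Newton's identities give $U|\theta x|=|\tilde\theta x|$, so $\tilde\theta$ is nonsingular. We normalize so that $\theta=\tilde\theta=I$. ∎

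### 4.3 Reduction to the flag manifold

From now on, let $F=\chi(r)f$ and $\tilde F=\chi(\tilde r)\tilde f$, where $\chi:[0,\infty]\to[0,1]$ is continuous and vanishes near $0$. These functions are continuous on all of $\mathcal P_m$.

**Lemma 3.** *There is a unitary operator $W$ on $L^2(\mathcal B)$ that fixes $1$, preserves $\mathcal R_{\mathcal B}$, and commutes with every $\xi_{ij}^2$, such that*
$$(Uu)_a=Wu_a\qquad\text{and}\qquad WF_aW^{-1}=\tilde F_a$$
*for all $u\in\mathcal R$, all regular $a$, and all $\chi$.*

*Proof.* By Lemma 2 and (9), $U$ commutes with each $\operatorname{tr}(x^j)$, and hence with every $K$-invariant polynomial. By Lemma 1, the $K$-averages of $uwF$ and $(Uu)(Uw)\tilde F$ then have the same moments. By (F2) and continuity,
$$\int_{\mathcal B}u_aw_aF_a=\int_{\mathcal B}(Uu)_a(Uw)_a\tilde F_a\qquad\text{for all }a.\tag{10}$$

Choose $\chi$ and a regular $a^0$ near $I$ so that $F_{a^0}$ and $\tilde F_{a^0}$ are everywhere positive. By (10), $u_{a^0}=0$ if and only if $(Uu)_{a^0}=0$. Thus $Wu_{a^0}=(Uu)_{a^0}$ defines a linear bijection of $\mathcal R_{\mathcal B}$ that fixes $1$.

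By the first formula in (1), $U$ commutes with the vector fields $L_ju=\operatorname{tr}(x^{j+1}\partial u)$. In polar coordinates, $L_j=\sum_ia_i^{j+1}\,\partial/\partial a_i$. The difference $e_u(a)=(Uu)_a-Wu_a$ is a vector-valued polynomial in $a$, and for all $u$,
$$e_u(a^0)=0,\qquad L_je_u=e_{L_ju}.$$
The fields $L_1,\dots,L_m$ form a frame at $a^0$, by the Vandermonde determinant. So every derivative of $e_u$ vanishes at $a^0$, and $e_u\equiv0$.

Since $U$ commutes with $\Delta$, formula (3) now gives
$$\sum_{i<j}\frac{a_ia_j}{(a_i-a_j)^2}\,[W,\xi_{ij}^2]=0$$
for every regular $a$. The coefficients are linearly independent functions of $a$, as they have different poles. Hence $W$ commutes with each $\xi_{ij}^2$, and maps each eigenspace of $\Delta_{\mathcal B}$ onto itself.

It remains to prove that $W$ is unitary. Let regular $a$ tend to $I$, with $\chi$ positive at $r(I)$ and $\tilde r(I)$. By (10),
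$$F(I)\int_{\mathcal B}vw=\tilde F(I)\int_{\mathcal B}(Wv)(Ww),\qquad v,w\in\mathcal R_{\mathcal B}.$$
The case $v=w=1$ gives $F(I)=\tilde F(I)>0$. So $W$ extends to a unitary operator, and (10) says that $WF_aW^{-1}=\tilde F_a$. ∎

### 4.4 Rigidity on the flag manifold

We first treat a single circle of rotations.

**Lemma 4.** *Let $\gamma_1,\gamma_2$ be continuous maps from $\mathbb R$ to a Hausdorff space. Suppose that, for $i,j\in\{1,2\}$,*
$$\gamma_i(s)=\gamma_j(s')\ \Longrightarrow\ \gamma_i([s-t,s+t])=\gamma_j([s'-t,s'+t])\ \text{ for all }t>0.$$
*If $\gamma_1(0)=\gamma_2(0)$, then there is a sign $\eta$ such that $\gamma_2(s)=\gamma_1(\eta s)$ for all $s$.*

*Proof.* The curves have the same range, so we may assume that both are nonconstant. If $\gamma_i(s)=\gamma_j(s')$, the hypothesis gives
$$\operatorname{dist}(s,\gamma_i^{-1}z)=\operatorname{dist}(s',\gamma_j^{-1}z)\quad\text{for every }z.\tag{11}$$
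Thus any two distinct fibers of $\gamma_i$ are equidistant: every point of either is at the same distance $\delta>0$ from the other. Each point of the first fiber is then an endpoint of an open interval of length $2\delta$ that misses this fiber. Hence all fibers are discrete.

Suppose that $\gamma_1(s_0)=\gamma_2(s_0)$. For small $t>0$, discreteness shows that the fibers of $\gamma_1$ through $s_0\pm t$ are at distance exactly $t$ from the fiber through $s_0$. By (11), and by the same argument with the curves exchanged,
$$\{\gamma_1(s_0+t),\gamma_1(s_0-t)\}=\{\gamma_2(s_0+t),\gamma_2(s_0-t)\}.\tag{12}$$

Take $s_0=0$. The two closed sets $\{s:\gamma_2(s)=\gamma_1(\pm s)\}$ cover an interval, so one of them contains an interval. After reversing $\gamma_1$ if necessary, the curves agree on an interval. At a finite endpoint of a maximal such interval, (12) would extend the agreement to the other side. Hence they agree everywhere. ∎

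Let $\mathcal A$ be the set of $h\in C(\mathcal B)$ for which $WhW^{-1}$ is multiplication by some $\tilde h\in C(\mathcal B)$. Necessarily $\tilde h=Wh$. The set $\mathcal A$ is a closed unital algebra, and $h\mapsto\tilde h$ is an isometric homomorphism. So there are a compact Hausdorff space $\mathcal Z$ and continuous surjections $\pi,\tilde\pi:\mathcal B\to\mathcal Z$ such that the pairs $(h,\tilde h)$ are exactly the pairs $(\phi\circ\pi,\phi\circ\tilde\pi)$ with $\phi\in C(\mathcal Z)$. We also regard $\pi$ and $\tilde\pi$ as functions on $K$.

**Lemma 5.** *If $\pi(k)=\tilde\pi(\tilde k)$, then there exists $k_0\in K$ such that $k_0kM=\tilde kM$ and $\tilde\pi(k_0\,\cdot)=\pi$.*

*Proof. Step 1: one circle.* Fix $i<j$, and write $R=R_{ij}$. The operator $W$ commutes with
$$Q_sh=\tfrac12\bigl(h(\cdot\,R(s))+h(\cdot\,R(-s))\bigr),$$
which is a power series in $\xi_{ij}^2$ on each eigenspace of $\Delta_{\mathcal B}$.

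For open $E\subset\mathcal B$, let $E^{(t)}=\{kR(s)M:kM\in E,\ |s|<t\}$. We claim that the spaces $Q_sL^2(E)$, $|s|<t$, span a dense subspace of $L^2(E^{(t)})$. Suppose that $v$ is orthogonal to all of them. On almost every circle $\omega\mapsto kR(\omega)$, and for each parameter interval $J$ mapped into $E$,
$$v(\omega+s)+v(\omega-s)=0\quad\text{for almost all }(\omega,s)\in J\times(-t,t).$$
Applying $\partial_\omega+\partial_s$ in the sense of distributions shows that $v$ is constant on $J+(-t,t)$. The same equation forces the constant to be zero, which proves the claim.

Apply the claim to the sets $\{h>c\}$ and $\{\tilde h>c\}$, with $h\in\mathcal A$. It follows that $\max_{|s|\le t}h(\cdot\,R(s))$ belongs to $\mathcal A$, with partner $\max_{|s|\le t}\tilde h(\cdot\,R(s))$. A compact subset of $\mathcal Z$ is determined by the maxima of continuous functions over it. Hence the curves $\pi(kR(s))$ and $\tilde\pi(\tilde kR(s))$ satisfy the hypothesis of Lemma 4. We conclude that, whenever $\pi(k)=\tilde\pi(\tilde k)$, there is a sign $\eta$ with
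$$\pi(kR_{ij}(s))=\tilde\pi(\tilde kR_{ij}(\eta s))\quad\text{for all }s.\tag{13}$$
The sign may depend on $k,\tilde k,i,j$.

*Step 2: analyticity.* By (13) and the surjectivity of $\tilde\pi$, the function $Q_sh$ is constant on the fibers of $\pi$ when $h\in\mathcal A$. So $Q_s$ preserves $\mathcal A$. The operator $e^{t\xi_{ij}^2}$ is a Gaussian average of the $Q_s$, so it also preserves $\mathcal A$.

The product formula
$$e^{t\Delta_{\mathcal B}}=\lim_{n\to\infty}\Bigl(\prod_{i<j}e^{t\xi_{ij}^2/n}\Bigr)^n$$
holds on each eigenspace. It holds strongly on $C(\mathcal B)$, because all these operators are contractions. Thus $e^{t\Delta_{\mathcal B}}h\in\mathcal A$, with partner $e^{t\Delta_{\mathcal B}}\tilde h$. Letting $t\to0$, we see that the real-analytic pairs are dense among all pairs $(h,\tilde h)$.

*Step 3: a common choice of signs.* Every element of $\mathrm{SO}(m)$ is a product of $l=m(m-1)/2$ rotations in adjacent coordinate planes. Put $p=2^{m-1}l$. For $s=(s_{\nu i})\in\mathbb R^{p\times(m-1)}$, define the ordered product
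$$P(s)=\prod_{\nu=1}^p\ \prod_{i=1}^{m-1}R_{i,i+1}(s_{\nu i}).$$
Applying (13) one factor at a time, we find for each $s$ an array of signs $\eta=(\eta_{\nu i})$ such that
$$\pi(kP(s))=\tilde\pi(\tilde kP(\eta s)),\tag{14}$$
where $\eta s$ is the entrywise product.

There are finitely many arrays, and each satisfies (14) on a closed set of $s$. So one array satisfies (14) on a nonempty open set. By Step 2 and analytic continuation, this array satisfies (14) for every $s$.

Among its $p$ rows, some pattern $(\eta_1,\dots,\eta_{m-1})$ occurs at least $l$ times. Set the variables in all other rows to zero. Then $P(s)$ still ranges over $\mathrm{SO}(m)$. Choose $e=\operatorname{diag}(e_1,\dots,e_m)\in M$ with $e_ie_{i+1}=\eta_i$. For these $s$ we have $P(\eta s)=eP(s)e$. By right $M$-invariance, (14) becomes
$$\pi(kP)=\tilde\pi(\tilde keP)\quad\text{for all }P\in K.$$
Take $k_0=\tilde kek^{-1}$. ∎

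*Proof of Proposition 2.* By Lemma 3, every $F_a$ lies in $\mathcal A$, with partner $\tilde F_a$. Lemma 5 gives a single $k_0$ such that $\tilde F(k_0\cdot x)=F(x)$ for all $\chi$ and all $x$ with distinct eigenvalues. By continuity this holds for all $x$. Letting $\chi$ increase to $1_{(0,\infty]}$ gives $\tilde f(k_0\cdot x)=f(x)$.

Suppose that $f$ is asymmetric. Then $k_0$ is unique up to sign. By Lemma 5, $\pi(k)=\tilde\pi(\tilde k)$ forces $\tilde kM=k_0kM$. Thus $\pi$ is injective and $\mathcal A=C(\mathcal B)$. Consequently $(Wh)(k_0\,\cdot)=h$ for every continuous $h$, and Lemma 3 gives $(Uu)(k_0\cdot x)=u(x)$. Undoing the normalization of Lemma 2 completes the proof. ∎

### 4.5 Identification

**Lemma 6.** *Let $A_1,A_2$ be block maps such that $\langle u,w\rangle_f=\langle A_1u,A_2w\rangle_{\tilde f}$. Then $H=A_1^{-1}A_2$ is diagonalizable with positive eigenvalues, and its eigenspaces are orthogonal for $\langle\cdot,\cdot\rangle_f$. The block map $U=A_1H^{1/2}$ satisfies $\langle Uu,Uw\rangle_{\tilde f}=\langle u,w\rangle_f$. The same holds with $\mathcal R$ replaced by the polynomials of degree at most $l$.*

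*Proof.* The form $(u,w)=\langle A_1u,A_1w\rangle_{\tilde f}$ is an inner product, and $(u,Hw)=\langle u,w\rangle_f$. So $H$ is symmetric and positive for $(\cdot,\cdot)$. It preserves the finite-dimensional spaces $\mathcal R_\lambda$, so it is diagonalizable. Its eigenspaces are orthogonal for both forms. Finally,
$$\langle Uu,Uw\rangle_{\tilde f}=(H^{1/2}u,H^{1/2}w)=\langle u,w\rangle_f.\qquad∎$$

*Proof of Theorem 1.* Conditional independence gives $\mathbb E[u(Y_1)w(Y_2)]=\langle T_1u,T_2w\rangle_f$. Hence Lemma 6 applies to $A_j=\tilde T_jT_j^{-1}$. These maps fix $1$, so $U1=1$. Proposition 2 gives the first assertion.

Suppose that $f$ is asymmetric. Let $J$ be the identity on $\ker(H-\mathrm{id})$, and minus the identity on the other eigenspaces of $H$. Then $J$ is a block map that fixes $1$ and preserves $\langle\cdot,\cdot\rangle_f$. Proposition 2, with $\tilde f=f$, shows that $J$ is the identity. So $H$ is the identity and $A_1=A_2=U$. Therefore
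$$(\tilde T_ju)(g\cdot x)=T_ju(x),\qquad u\in\mathcal R.\tag{15}$$

For bounded Borel $\phi$, we have $\mathbb E[\phi(Y_1)u(Y_2)]=\mathbb E[\phi(Y_1)T_2u(X)]$, and likewise for the second model. With $w=\tilde T_2u$, which is an arbitrary polynomial, (15) yields
$$\mathbb E[\phi(Y_1)w(g\cdot X)]=\mathbb E[\phi(\tilde Y_1)w(\tilde X)].$$
By (F2), $(g\cdot X,Y_1)\overset{\mathcal L}=(\tilde X,\tilde Y_1)$. The same holds for $Y_2$, and conditional independence gives the distribution of the triple. ∎

*Proof of Theorem 2.* Put $V=\varepsilon_1^{1/2}$ and $\Lambda x=\mathbb E[VxV]$, and define $\tilde\Lambda$ similarly. These are positive definite operators on the symmetric matrices, for the trace inner product. Let $\Phi x=gxg'$.

By (15) for linear $u$, we have $\Lambda=\tilde\Lambda\Phi$. Hence $\Phi$ is diagonalizable with positive eigenvalues, and $\Phi^*\Lambda=\Lambda\Phi$. For every integer $n$, with $\|\cdot\|$ the Frobenius norm,
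$$\operatorname{tr}(\Lambda I)=\operatorname{tr}\bigl[(\Lambda\Phi^nI)(\Phi^{-n}I)\bigr]=\mathbb E\|(g^n)'Vg^{-n}\|^2.$$
Since $V$ has a density, $\mathbb E(y'Vz)^2$ has a positive minimum $\delta$ over unit vectors $y,z$. The right side is therefore at least $\delta\|g^n\|^2\|g^{-n}\|^2$.

This product is thus bounded, so all eigenvalues of $g$ have the same modulus. The same is then true of $\Phi$, and hence $\Phi$ is a positive scalar $c$.

By Theorem 1, $\tilde X\overset{\mathcal L}=cX$, and for almost every $x\in\Omega$,
$$\varepsilon_j^{1/2}x\,\varepsilon_j^{1/2}\overset{\mathcal L}=(c\tilde\varepsilon_j)^{1/2}x\,(c\tilde\varepsilon_j)^{1/2}.$$
The map $v\mapsto vxv$ is a homeomorphism of $\mathcal P_m$, because $x^{1/2}(vxv)x^{1/2}=(x^{1/2}vx^{1/2})^2$. Hence $\varepsilon_j\overset{\mathcal L}=c\tilde\varepsilon_j$. ∎

### 4.6 Anchored densities

*Proof of Proposition 1.* (a) Since $\log|x|$ is strictly concave, it has a unique maximizer $y$ on $\overline\Omega$, and $y\in\partial\Omega$. Some Euclidean ball in $\Omega$ has $y$ on its boundary. By maximality, its tangent hyperplane at $y$ is $\{w:\operatorname{tr}(y^{-1}w)=m\}$.

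The curve $s\mapsto e^{-s/\sqrt m}y$ is the inward unit-speed geodesic normal to this ball. For small $s>0$, the point $o=y/c$, with $c=e^{s/\sqrt m}$, therefore satisfies $r(o)=s$ and $r(co)=0$. Choose $s$ so that $c$ is rational.

Conversely, suppose that $r(x)=s$ and $r(cx)=0$. Then $B(x,s)\subset\Omega$, and $z=cx$ lies on the boundary of both sets. A supporting hyperplane of $\Omega$ at $z$ must be tangent to this ball, so it is orthogonal to the ray through $z$ in the invariant metric. Thus $\operatorname{tr}(z^{-1}w)\le m$ for all $w\in\overline\Omega$. The arithmetic-geometric mean inequality gives $|w|\le|z|$. Hence $z=y$ and $x=o$. Since $r$ is continuous and $\overline\Omega$ is compact, $o$ is a landmark.

(b) By compactness, the deepest point is a landmark. In the example, $r(x)$ is the smaller of $\log(\lambda_{\min}(x)/c_1)$ and $\log(c_2/\lambda_{\max}(x))$. It is maximal only at $\sqrt{c_1c_2}\,I$.

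(c) The density has the form $|x|^{N/2}\int\exp(-\frac12\operatorname{tr}\Sigma^{-1}x)\,\nu(d\Sigma)$, with $\nu$ a finite positive measure of compact support in $\mathcal P_m$. It belongs to $\mathcal F$, and expanding the exponential gives (5). ∎

### 4.7 Estimation

*Proof of Corollary 1.* Each $\Omega$ in the class is the sum of a compact convex set and the open ball of radius $1/b$. By the Blaschke and Arzelà-Ascoli theorems, $\mathcal F_b$ is compact in $L^2(d_*x)$. The error distributions form a weakly compact set. The distribution of $(Y_1,Y_2)$ depends continuously on the three components, so a measurable minimizer exists.

By Proposition 1(a), Theorem 1 and compactness, for each $\eta>0$ there is $\delta>0$ such that two models within Wasserstein distance $\delta$ have densities with $\ell\le\eta$. The distance from the fitted distribution to the true one is at most twice the distance from the empirical distribution to the true one. The latter tends to zero in mean, uniformly over distributions on a fixed compact set. Since $\ell$ is bounded on $\mathcal F_b$, the result follows. ∎

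*Proof of Theorem 3.* Let $\vartheta$ list the weights and the matrices $\Sigma_i$. It ranges over a compact semialgebraic set $\Theta$. The moments of $f_\vartheta$ are polynomials in $\vartheta$, and $\vartheta\mapsto f_\vartheta$ is Lipschitz into $L^2(d_*x)$.

Let $\mathcal R^l$ denote the polynomials of degree at most $l$. Let $\mathcal E_l$ be the set of $(\vartheta,\tilde\vartheta)\in\Theta^2$ for which some block map of $\mathcal R^l$ is an isometry from $\langle\cdot,\cdot\rangle_{f_\vartheta}$ to $\langle\cdot,\cdot\rangle_{f_{\tilde\vartheta}}$. This says that the two families of orthogonal projections onto the $\mathcal R_\lambda\subset\mathcal R^l$ are simultaneously orthogonally equivalent.

Two tuples of real symmetric matrices are so equivalent if and only if the traces of all corresponding products agree (Procesi [18]). Here the traces are rational functions of the parameters, whose denominators are products of positive Gram determinants. Thus $\mathcal E_l$ is the intersection of $\Theta^2$ with an algebraic set. These sets decrease, so by Hilbert's basis theorem they are constant from some $l$ onward. Fix this $l$.

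A pair in $\mathcal E_l$ admits isometric block maps in every degree. A diagonal subsequence converges to an isometric block map $U$ of $\mathcal R$, and after a change of sign $U1=1$. By Propositions 1(c) and 2, $\ell(f_{\tilde\vartheta},f_\vartheta)=0$ on $\mathcal E_l$. Hence, on $\Theta^2$,
$$\ell(f_{\tilde\vartheta},f_\vartheta)\le C\operatorname{dist}\bigl((\vartheta,\tilde\vartheta),\mathcal E_l\bigr).\tag{16}$$

Let $\Xi$ be the set of triples $\zeta=(\va\theta,T_1,T_2)$ with $\vartheta\in\Theta$, in which each $T_j$ is a block map of $\mathcal R^l$ that is symmetric for the inner product $(u(\partial)w)(0)$ and has spectrum in $[b^{-l},b^l]$. This set is compact and semialgebraic, and it contains the true triple. For a fixed basis $(u_i)$ of $\mathcal R^l$, let $\mu(\zeta)$ be the array $(\langle T_1u_i,T_2u_j\rangle_{f_\vartheta})$. By Lemma 6, $\mu(\zeta)=\mu(\til\zeta)$ implies $(\vartheta,\tilde\vartheta)\in\mathcal E_l$.

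We now use Łojasiewicz's inequality ([2], section 2.6): if $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^\gamma$ for some $C>0$ and $\gamma\in(0,1]$. Together with (16), this gives
$$\ell(f_{\tilde\vartheta},f_\vartheta)\le C\|\mu(\tilde\zeta)-\mu(\zeta)\|^\gamma\quad\text{on }\Xi^2.$$

Let $\mu_n$ be the array of sample means of $u_i(Y_1)u_j(Y_2)$. Then $\mathbb E\|\mu_n-\mu(\zeta)\|^2\le C/n$, uniformly over the model. Choose $\zeta_n\in\Xi$ measurably to minimize $\|\mu(\cdot)-\mu_n\|$, and let $f^n$ be the corresponding mixture. Since $\|\mu(\zeta_n)-\mu(\zeta)\|\le2\|\mu_n-\mu(\zeta)\|$, Jensen's inequality yields $\mathbb E\,\ell(f^n,f)^2\le Cn^{-\gamma}$. ∎

## References

1. Belishev, M. I.: A unitary invariant of a semi-bounded operator in reconstruction of manifolds. J. Operator Theory 69(2), 299–326 (2013)
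2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Capitao-Miniconi, J., Gassiat, É., Lehéricy, L.: Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014 (2024)
4. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
5. Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50(1), 303–323 (2022)
6. Haff, L. R., Kim, P. T., Koo, J.-Y., Richards, D. St. P.: Minimax estimation for mixtures of Wishart distributions. Ann. Statist. 39(6), 3417–3440 (2011)
7. Hu, Y., Schennach, S. M.: Instrumental variable treatment of nonclassical measurement error models. Econometrica 76(1), 195–216 (2008)
8. Huckemann, S. F., Kim, P. T., Koo, J.-Y., Munk, A.: Möbius deconvolution on the hyperbolic plane with application to impedance density estimation. Ann. Statist. 38(4), 2465–2498 (2010)
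9. Jeon, J. M., Park, B. U., Van Keilegom, I.: Nonparametric regression on Lie groups with measurement errors. Ann. Statist. 50(5), 2973–3008 (2022)
10. Jian, B., Vemuri, B. C., Özarslan, E., Carney, P. R., Mareci, T. H.: A novel tensor distribution model for the diffusion-weighted MR signal. NeuroImage 37(1), 164–176 (2007)
11. Katchalov, A., Kurylev, Y., Lassas, M.: Inverse Boundary Spectral Problems. Chapman & Hall/CRC, Boca Raton (2001)
12. Kim, P. T., Koo, J.-Y.: Optimal spherical deconvolution. J. Multivariate Anal. 80(1), 21–42 (2002)
13. Kim, P. T., Richards, D. St. P.: Diffusion tensor imaging and deconvolution on spaces of positive definite symmetric matrices. In: 2nd MICCAI Workshop on Mathematical Foundations of Computational Anatomy, pp. 140–149 (2008)
14. Kotlarski, I.: On characterizing the gamma and the normal distribution. Pacific J. Math. 20(1), 69–76 (1967)
15. Li, T., Vuong, Q.: Nonparametric estimation of the measurement error model using multiple indicators. J. Multivariate Anal. 65(2), 139–165 (1998)
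16. Mendes, R. A. E., Radeschi, M.: Laplacian algebras, manifold submetries, and the inverse invariant theory problem. Geom. Funct. Anal. 30, 536–573 (2020)
17. Prakasa Rao, B. L. S.: Identifiability in Stochastic Models. Academic Press, Boston (1992)
18. Procesi, C.: The invariant theory of $n\times n$ matrices. Adv. Math. 19(3), 306–381 (1976)
19. Terras, A.: Harmonic Analysis on Symmetric Spaces and Applications, II. Springer, New York (1988)
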